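# PERSYMMETRY AND THE MEAN NUMBER OF MINIMIZERS IN THE LEAST SQUARES INVERSE TOEPLITZ EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected gradient method of Chu and Driessel seeks a real symmetric Toeplitz matrix with prescribed eigenvalues by minimizing a distance over an isospectral surface. It is proved that, for every order and every spectrum, each local minimizer is persymmetric, as those authors observed numerically. The minimizers are then counted. If the $n$ eigenvalues are drawn independently from a density that is bounded away from zero on some interval, then the expected number of Toeplitz solutions and the expected number of non-Toeplitz attractors are both $\exp(\Theta(n\log n))$. The lower bound in each case is $n^{n/2-o(n)}$. It is derived from deterministic bounds for spectra whose entries, with at most four exceptions, form pairs that are narrower than the distances between them by a factor of order $\log^3 n$. The counts for a typical spectrum are not determined.

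**Key words.** inverse eigenvalue problem, Toeplitz matrix, projected gradient, local minimizers, real solutions, small divisors

**AMS(MOS) subject classifications.** 65F18, 15A29, 15B05

## 1. Introduction.

For $\lambda=(\lambda_1,\dots,\lambda_n)\in R^n$, let $M(\lambda)$ be the set of real symmetric matrices with spectrum $\lambda$. Let $\Phi$ be the space of real symmetric Toeplitz matrices of order $n$, and let $P$ be the orthogonal projection onto $\Phi$ in the Frobenius inner product. Chu and Driessel [3] proposed to find a point of $M(\lambda)\cap\Phi$ by minimizing

$$F(X):=\tfrac12\|X-P(X)\|^2,\qquad X\in M(\lambda), \tag{1}$$

along the descent flow

$$dX/dt=[[P(X),X],X]. \tag{2}$$

They reported three experimental findings. The limit was always persymmetric, solutions appeared not to be unique, and some stable limits were not Toeplitz. They left the classification of the stationary points open, suggesting that it might decide whether a solution always exists.

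Landau [11] later proved existence by a degree argument, after work of Delsarte and Genin [6] and of Friedland [8], who also studied the complex solutions. Numerical methods are discussed in [4] and [16]. Existence does not explain the three findings, and we take them up here.

Call a connected component of a level set of $F$ a *well* if all its points are local minimizers. A strict local minimizer is an example. A well on which $F>0$ is a *trap*. Write $N(\lambda)$ for the number of matrices in $M(\lambda)\cap\Phi$ and $N^*(\lambda)$ for the number of traps.

PROBLEM A. Describe the local minimizers of $F$. Must they be persymmetric?

PROBLEM B. How large is $N(\lambda)$?

PROBLEM C. How large is $N^*(\lambda)$?

We show that every local minimizer $X$ is a polynomial in $P(X)$, and hence persymmetric. This needs no assumption on $n$ or $\lambda$. For Problems B and C, let the entries of $\lambda$ be independent samples from a fixed density that is bounded away from zero on some interval. Our main result is

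$$n^{n/2-o(n)}\le \mathbb E\,N(\lambda)\le n!,\qquad n^{n/2-o(n)}\le \mathbb E\,N^*(\lambda)\le(2n^2)^{2n}. \tag{3}$$

Thus the mean number of real solutions is at least the square root of the Bézout number $n!$, up to a factor $n^{o(n)}$. The mean number of attractors at which (2) fails obeys the same lower bound. These are statements about means: our lower bounds come from explicit open sets of spectra of small probability.

The starting point is elementary. Put $m:=\lfloor (n-1)/2\rfloor$. A generic symmetric circulant has $m$ double eigenvalues, and permuting them gives $m!$ isospectral Toeplitz matrices. Such spectra have probability zero, so the issue is how far the pairs can be split. If the pairs are $\delta$ apart, a perturbation argument in the operator norm tolerates splittings of order $\delta/n$. For uniform samples, the probability of so tight a pairing cancels the factor $m!$ up to exponential terms. We show that at least $2^{-m/8}m!$ of the solutions survive splittings of order $\delta/\log^3n$.

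The proof removes off-diagonal entries one length scale at a time. Prescribing the eigenvalues and solving for the diagonal, so that the small divisors stay fixed, is an idea of Craig [5] and Pöschel [15]. Our entries decay only like $1/|j-k|$, which is not summable. A scale-by-scale treatment of this borderline decay was introduced on physical grounds by Levitov [12]; for related critical behavior of random Toeplitz matrices, see [2].

Section 2 collects known facts and puts $\Phi$ in convenient coordinates. The perturbation theory is developed in § 3 and applied to Problems A, B, and C in § 4. Random spectra are treated in § 5.

## 2. Preliminaries.

Let $\lambda(T)$ denote the spectrum of $T$. Spectra are arranged in nonincreasing order whenever they are compared. By the Hoffman–Wielandt theorem [10],

$$G(T):=\min_{X\in M(\lambda)}\tfrac12\|X-T\|^2=\tfrac12\|\lambda(T)-\lambda\|^2,\qquad T\in\Phi. \tag{4}$$

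In particular, $G(P(X))\le F(X)$. A point $X$ is stationary for $F$ exactly when it commutes with $P(X)$ [3, (22)].

Since $F$ is a polynomial on a compact algebraic manifold, it has finitely many critical values, and each level set has finitely many components [1]. A well therefore has a neighborhood in which $F$ is strictly larger off the well and has no further stationary points. It follows that a well attracts every trajectory of (2) that starts sufficiently close to it.

We use three further facts.

(i) A subset of $R^p$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{p-1}$ connected components [14].

(ii) A continuous map $R^p\to R^p$ that differs from an affine bijection by a bounded map is onto. This follows from Brouwer's fixed point theorem.

(iii) Let $\pi$ be a uniformly random permutation of $m$ objects. Consider $q$ events of the form $\{\pi(j)=a,\ \pi(k)=b\}$, with $j\ne k$ and $a\ne b$, each sharing a position or a value with at most $\Delta$ others. If $0<x<1$ and $1/(m(m-1))\le x(1-x)^\Delta$, then the probability that none occurs is at least $(1-x)^q$. This is the local lemma for permutations [7], [13].

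A Fourier transform takes Toeplitz matrices to Cauchy-like matrices [9]. We need the explicit form. For $-n/2<j\le n/2$, put $\theta_j:=2\pi j/n$ and

$$f_j:=(-1)^jn^{-1/2}\big(e^{i\theta_j(r-(n-1)/2)}\big)_{r=0}^{n-1}.$$

These vectors are orthonormal. Let $T=(t_{|r-s|})\in\Phi$. Summing a geometric series along each diagonal gives, for $j\ne k$,

$$f_j^*Tf_k=\frac{g_j-g_k}{n\sin((\theta_j-\theta_k)/2)},\qquad g_j:=-\sum_{p=1}^{n-1}t_p\sin p\theta_j. \tag{5}$$

Define

$$\varphi_j:=f_j^*Tf_j\quad(0\le j\le n/2),\qquad h_j:=\frac{2g_j}{n\sin\theta_j}\quad(1\le j\le m).$$

We have $f_{-j}=\bar f_j$ and $g_{-j}=-g_j$, and $g_j=0$ when $\theta_j\in\{0,\pi\}$. So these $n$ numbers determine $T$, and $(\varphi,h)$ is a linear coordinate system on $\Phi$.

The vectors $f_0$ and $(f_j+f_{-j})/\sqrt2$, $1\le j\le m$, form a real orthonormal basis of the vectors that are even under reversal of the coordinates. For the odd vectors we use $(f_j-f_{-j})/(i\sqrt2)$, together with $f_{m+1}/i$ if $n$ is even. In these bases $T=T^+\oplus T^-$, where

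$$T^+=\big((\varphi_0)\oplus A\big)+H^+,\qquad T^-=\big(A\oplus(\varphi_{m+1})\big)+H^-, \tag{6}$$

and $A:=\operatorname{diag}(\varphi_1,\dots,\varphi_m)+V$. Here and below, the index $m+1$ is omitted when $n$ is odd. By (5), $V$ has zero diagonal, and for $1\le j,k\le m$,

$$V_{jk}=\frac{h_j\sin\theta_j-h_k\sin\theta_k}{2\sin((\theta_j-\theta_k)/2)}\quad(j\ne k),\qquad H^\pm_{jk}=\pm\frac{h_j\sin\theta_j+h_k\sin\theta_k}{2\sin((\theta_j+\theta_k)/2)}.$$

The remaining entries of the symmetric matrices $H^\pm$ are

$$H^+_{0k}=\sqrt2\,h_k\cos(\theta_k/2),\quad H^-_{m+1,k}=-\sqrt2\,h_k\sin(\theta_k/2),\quad H^+_{00}=H^-_{m+1,m+1}=0. \tag{7}$$

Consequently, for $n\ge3$,

$$|V_{jk}|\le\frac{2m\|h\|_\infty}{|j-k|},\qquad |H^\pm_{jk}|\le\sqrt2\,\|h\|_\infty,\qquad H^\pm_{jj}=\pm h_j\quad(1\le j\le m). \tag{8}$$

Thus $h_j$ splits the $j$th pair, but it also creates couplings in $V$ that may be about $n$ times larger.

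## 3. Central framework.

Set

$$\gamma:=\frac1{128(1+\log m)},\qquad \varepsilon:=\frac{\eta}{\log^3n}.$$

Here $\eta>0$ is a sufficiently small absolute constant, and $n$ is sufficiently large in terms of $\eta$. In §§ 3 and 4 the constants in $O(\cdot)$ are absolute; in particular, they do not depend on $\eta$.

We assign a *center* $z_j$ to each index $0\le j\le n/2$. The vector $z$ is *admissible* if it has the following two properties. First, $|z_j-z_k|\ge1$ whenever $j\ne k$ are indices of the same block $T^+$ or $T^-$, except that $z_0=z_1$ is permitted. Second,

$$|z_j-z_k|\ge\frac{\gamma m}{|j-k|},\qquad 1\le j<k\le m. \tag{9}$$

Condition (9) costs only an exponential factor.

LEMMA 3.1. *Given $m$ real numbers at mutual distance at least one, at least $2^{-m/8}m!$ of their orderings $z_1,\dots,z_m$ satisfy (9). At least $2^{-m/8}(m-1)!$ of these begin with any prescribed one of the numbers.*

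*Proof.* Let $\pi(j)$ be the rank of $z_j$, and let $\rho(j,k)\le|j-k|$ be the cyclic distance modulo $m$. Call the event $\{\pi(j)=a,\pi(k)=b\}$ bad if $0<\rho(j,k)|a-b|<\gamma m$. An ordering with no bad event satisfies (9).

The number of bad events involving a given position, or a given value, is at most

$$m\cdot2\gamma m\cdot2(1+\log m)=m^2/32.$$

So (iii) applies with $\Delta=m^2/8$ and $q\le m^3/64=m\Delta/8$. Take $x=2/(m(m-1))$. Then $(1-x)^\Delta\ge1-x\Delta\ge\frac12$, and all bad events are avoided with probability at least $2^{-m/8}$.

The orderings that avoid them are permuted by cyclic shifts of the positions. This gives the second assertion. ∎

Fix an admissible $z$. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum. In the next lemma all vectors are indexed by $1,\dots,m$.

LEMMA 3.2. *There is a continuous map $d:R^m\times R^m\to R^m$ such that $d(\varphi,h)-(\varphi-z)$ is bounded and the following holds. Whenever $\|h\|_\infty\le\varepsilon$ and $\|d(\varphi,h)\|_\infty\le\varepsilon$, there is an orthogonal matrix $U$ with*

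$$UAU^T=\operatorname{diag}(z+d)+V',\qquad\|U-I\|_\infty=O(\eta), \tag{10}$$

*where $V'$ has zero diagonal and entries of modulus at most $4\varepsilon$.*

*Proof.* For $L\ge1$, define the norm

$$|E|_L:=\frac1m\max_{j,k}|E_{jk}|\max(|j-k|,L).$$

We first describe one step. Let $Z:=\operatorname{diag}(z)$, and let $E$ be symmetric with $|E|_L\le4\varepsilon$. Let $B$ be the part of $E$ in the band $0<|j-k|\le2L$. Define the skew-symmetric matrix $K$ by $K_{jk}:=B_{jk}/(z_j-z_k)$ for $j\ne k$. Then $[K,Z]=-B$.

For fixed $j$, the numbers $z_k$ with $|k-j|\le2L$ are mutually at least $\gamma m/(4L)$ apart, by (9). Hence

$$\|K\|_\infty\le\frac{4\varepsilon m}{L}\cdot2\sum_{p=1}^m\frac{4L}{p\gamma m}=O(\varepsilon\log^2n). \tag{11}$$

The same bound holds for the column sums. If $|j-l|\le2L$, then $\max(|j-k|,L)\le3\max(|l-k|,L)$. Therefore

$$|[K,C]|_L\le6\|K\|_\infty|C|_L$$

for every matrix $C$. Writing $\operatorname{ad}_KC:=[K,C]$, we obtain

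$$e^K(Z+E)e^{-K}=Z+E-B+R, \tag{12}$$

where

$$R:=\sum_{p\ge1}\Big(\frac{\operatorname{ad}_K^pE}{p!}-\frac{\operatorname{ad}_K^pB}{(p+1)!}\Big),\qquad |R|_L=O(\varepsilon^2\log^2n). \tag{13}$$

We iterate this step with $L=2^s$ for $0\le s<S:=\lceil\log_2m\rceil$. To define the iteration for all $(\varphi,h)$, let $[v]_a$ denote the vector obtained by projecting each entry of $v$ onto $[-a,a]$. Start with $d^{(0)}:=\varphi-z$ and with $V_0$ equal to the matrix $V$ formed from $[h]_\varepsilon$. At step $s$ take

$$E_s:=V_s+\operatorname{diag}[d^{(s)}]_{4\varepsilon m/L},$$

and form $B_s,K_s,R_s$ as above. Let $V_{s+1}$ be the off-diagonal part of $V_s-B_s+R_s$. Obtain $d^{(s+1)}$ by adding the diagonal of $R_s$ to $d^{(s)}$.

The matrix $V_s-B_s$ is supported on $|j-k|>2L$, where the norms $|\cdot|_L$ and $|\cdot|_{2L}$ agree. So

$$|V_{s+1}|_{2L}\le|V_s|_L+2|R_s|_L.$$

By (8), $|V_0|_1\le2\varepsilon$. Induction and (13) now give

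$$|V_s|_{2^s}\le2\varepsilon+O(S\varepsilon^2\log^2n)=2\varepsilon+O(\eta\varepsilon)\le4\varepsilon,\qquad 0\le s\le S.$$

Thus $|E_s|_{2^s}\le4\varepsilon$ at every step, as required.

Put $d:=d^{(S)}$. It is continuous in $(\varphi,h)$. Summing the bounds on the diagonals of $R_s,\dots,R_{S-1}$ gives

$$\|d-d^{(s)}\|_\infty=O(\varepsilon^2\log^2n)\,m/2^s. \tag{14}$$

The case $s=0$ proves the boundedness assertion.

Now suppose that $\|h\|_\infty,\|d\|_\infty\le\varepsilon$. Since $2^s<m$ for $s<S$, (14) yields $\|d^{(s)}\|_\infty\le4\varepsilon m/2^s$. None of the truncations has then changed anything, and each step is the exact similarity (12). So the identity in (10) holds with $U:=e^{K_{S-1}}\cdots e^{K_0}$ and $V':=V_S$. Its entries are at most $4\varepsilon$ because $2^S\ge m$. Finally, (11) gives

$$\|U-I\|_\infty\le\exp\Big(\sum_s\|K_s\|_\infty\Big)-1=O(\eta).\qquad∎$$

The remaining perturbation has small entries, although its operator norm may still be large. A Schur complement handles it.

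LEMMA 3.3. *Let $Z$ be a real diagonal matrix of order at most $n$ whose distinct diagonal values are at least one apart and occur at most twice. Let $E$ be symmetric with entries of modulus at most $10\varepsilon$. Fix a diagonal value $\zeta$, and let $E_{00}$ be the principal submatrix of $E$ in the positions where $\zeta$ occurs.*

*Then the eigenvalues of $Z+E$ in $[\zeta-\frac12,\zeta+\frac12]$ agree, in order and with multiplicity, with those of $\zeta I+E_{00}$ up to $O(\varepsilon^2\log n)$. For a corresponding unit eigenvector, the part outside those positions has $\ell^1$ norm $O(\varepsilon\log n)$.*

*Proof.* Use the subscript $1$ for the other positions. For $|\mu-\zeta|\le\frac12$, put $D:=Z_{11}-\mu I$. Since $\sum_k|D_{kk}|^{-1}=O(\log n)$, the map $D^{-1}:\ell^\infty\to\ell^1$ has norm $O(\log n)$. The map $E:\ell^1\to\ell^\infty$ has norm at most $10\varepsilon$.

A Neumann series shows that $D+tE_{11}$ is invertible for $0\le t\le1$, with inverse of norm $O(\log n)$ from $\ell^\infty$ to $\ell^1$. In particular, $D+E_{11}$ has the inertia of $D$, which is independent of $\mu$. Its Schur complement in $Z+E-\mu I$ is

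$$(\zeta-\mu)I+E_{00}-E_{01}(D+E_{11})^{-1}E_{10},$$

and the last term has norm at most $r=O(\varepsilon^2\log n)$.

By additivity of inertia, the number of eigenvalues of $Z+E$ below $\mu$, less a constant, lies between the numbers of eigenvalues of $\zeta I+E_{00}$ below $\mu-r$ and below $\mu+r$. This proves the first assertion. The second follows from the eigenvector equation $x_1=-(D+E_{11})^{-1}E_{10}x_0$. ∎

Complete the vector $d$ of Lemma 3.2 by setting $d_j:=\varphi_j-z_j$ for $j=0,m+1$. Define

$$Y(T):=(d,h)\in R^n,\qquad\mathcal D(z):=\{T\in\Phi:\|Y(T)\|_\infty\le\varepsilon\}.$$

The map $Y$ is continuous and differs from an affine bijection by a bounded map. So $\mathcal D(z)$ is compact.

Let $T\in\mathcal D(z)$. Conjugate both blocks in (6) by $U$, extended by $1$ at the indices $0$ and $m+1$. By (8) and (10), each entry of $H^\pm$ changes by $O(\eta\varepsilon)$. Each block becomes the diagonal matrix of its centers plus a matrix with entries at most $10\varepsilon$. Lemma 3.3 shows that the eigenvalues of $T^\pm$ are

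$$\mu_j^\pm(T)=z_j+d_j\pm h_j+O(\eta\varepsilon), \tag{15}$$

where $h_0=h_{m+1}=0$. These are simple eigenvalues of their blocks and depend continuously on $T$.

There is one exception to (15). If $z_0=z_1$, the two eigenvalues of $T^+$ near $z_1$ agree, up to $O(\eta\varepsilon)$, with those of

$$z_1I+\begin{pmatrix}d_0&\sqrt2\,h_1\\ \sqrt2\,h_1&d_1+h_1\end{pmatrix}. \tag{16}$$

Here we have used (7) and taken $n$ so large that $1-\cos(\pi/n)\le\eta$. We take $\eta$ small enough that the errors in (15) and (16) are at most $\varepsilon/500$.

LEMMA 3.4. (a) *If $\hat Y:\mathcal D(z)\to R^n$ is continuous and $\|\hat Y-Y\|_\infty\le\varepsilon/2$ on $\mathcal D(z)$, then $\hat Y$ takes every value $y$ with $\|y\|_\infty\le\varepsilon/2$.*

(b) *If admissible vectors $z\ne z'$ differ by a permutation of the entries $1,\dots,m$, then $\mathcal D(z)$ and $\mathcal D(z')$ are disjoint.*

*Proof.* By Tietze's theorem, $\hat Y-Y$ extends to a continuous map $e$ on $\Phi$ with the same bound. By (ii), $Y(T)+e(T)=y$ for some $T$. Then $\|Y(T)\|_\infty\le\varepsilon$, so $T\in\mathcal D(z)$ and $\hat Y(T)=y$.

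For (b), let $T\in\mathcal D(z)$ and $1\le j\le m$. Exactly one eigenvalue of $T^-$ lies within $\frac12$ of $z_j$. By Lemma 3.3 and (10), its unit eigenvector is, up to sign, within $O(\eta)$ of the $j$th coordinate vector. So $T$ determines the position of each center. ∎

## 4. Applications.

PROBLEM A. Here $n$ and $\lambda$ are arbitrary. Let $X$ be a local minimizer of $F$, and put $T:=P(X)$. The two matrices commute. Take $u,v$ from a common orthonormal eigenbasis, with eigenvalues $a\ne b$ for $X$ and $a',b'$ for $T$. Rotating their plane through an angle $\alpha$ gives

$$X_\alpha=X+(a-b)\big\{\sin^2\alpha\,(vv^T-uu^T)+\sin\alpha\cos\alpha\,(uv^T+vu^T)\big\}.$$

Since $2F(X)=\|\lambda\|^2-\|P(X)\|^2$ on $M(\lambda)$, we find

$$F(X_\alpha)-F(X)=(a-b)(a'-b')\sin^2\alpha-\tfrac12\|P(X_\alpha-X)\|^2. \tag{17}$$

Suppose the last term vanished for all small $\alpha$. Then $uu^T-vv^T$ and $uv^T+vu^T$ would both be orthogonal to $\Phi$. Let $\hat u,\hat v$ be the real polynomials with coefficient vectors $u,v$. Pairing with the Toeplitz matrices $(\cos(r-s)\theta)_{r,s}$ would give

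$$|\hat u|^2=|\hat v|^2,\qquad\operatorname{Re}(\hat u\bar{\hat v})=0$$

on the unit circle. These equations imply $\hat u^2+\hat v^2=0$ there, and hence identically. That is impossible for nonzero real polynomials.

The left side of (17) is nonnegative for small $\alpha$. We conclude that

$$(a-b)(a'-b')>0\quad\text{whenever }a\ne b. \tag{18}$$

In particular, $X$ is scalar on each eigenspace of $T$, so it is a polynomial in $T$. Since $T$ commutes with the reversal matrix, so does $X$. For a symmetric matrix this is persymmetry.

By (18), the eigenvalues of $X$ and $T$ are similarly ordered. So $X$ is a nearest point of $M(\lambda)$ to $T$. If the $\lambda_k$ are distinct, then $T$ has simple eigenvalues, and the nearest point $X'$ to a nearby $T'\in\Phi$ depends continuously on $T'$ [3, Theorem 4.1]. Then

$$G(T')\ge F(X')\ge F(X)=G(T),$$

so $T$ is a local minimizer of $G$.

Conversely, let $T$ be any local minimizer of $G$, and let $X$ be a nearest point to it. For $T'\in\Phi$ near $T$ we have $\frac12\|X-T'\|^2\ge G(T')\ge G(T)=\frac12\|X-T\|^2$. Hence $T=P(X)$. For $X'$ near $X$,

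$$F(X')\ge G(P(X'))\ge G(T)=F(X).$$

This establishes the following result.

THEOREM 4.1. *Let $n$ and $\lambda$ be arbitrary.*

(a) *Every local minimizer $X$ of $F$ is a polynomial in $P(X)$ and is persymmetric.*

(b) *If $T$ is a local minimizer of $G$ on $\Phi$, then every nearest point $X\in M(\lambda)$ to $T$ is a local minimizer of $F$, and $P(X)=T$. If the $\lambda_k$ are distinct, every local minimizer of $F$ arises in this way.*

Part (a) describes the minimizers with $2n$ unknowns, although $M(\lambda)$ may have dimension $n(n-1)/2$. This limits their number.

THEOREM 4.2. *For every $n$ and $\lambda$, the function $F$ has at most $(2n^2)^{2n}$ wells.*

*Proof.* For $(T,a)\in\Phi\times R^n$, put $X:=\sum_{p=0}^{n-1}a_pT^p$. The equations

$$P(X)=T,\qquad\operatorname{trace}X^k=\sum_j\lambda_j^k\quad(1\le k\le n)$$

have degree at most $n^2$. By (i), their solution set has at most $(2n^2)^{2n}$ components.

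Each component is mapped to a connected set of stationary points. Since there are finitely many critical values, $F$ is constant on that set, which therefore meets at most one well. By Theorem 4.1(a), every well is met. ∎

PROBLEM B. We now use § 3 to open the double eigenvalues of many circulants by the same prescribed amounts. In the next two theorems, $\eta$ is the absolute constant fixed in § 3 and $n_0$ is a sufficiently large absolute constant.

THEOREM 4.3. *Let $n\ge n_0$ and $\delta>0$. Suppose $\lambda$ consists of $\lfloor n/2\rfloor$ pairs, with one further entry if $n$ is odd. Suppose the midpoints of the pairs and the further entry are mutually at least $\delta$ apart, and the members of each pair differ by at most $\eta\delta/\log^3n$. Then*

$$N(\lambda)\ge2^{-m/8}m!,\qquad m=\lfloor(n-1)/2\rfloor.$$

*Proof.* Rescale so that $\delta=1$. If $n$ is odd, let $z_0$ be the further entry. If $n$ is even, let $z_0=z_{m+1}$ be the midpoint of one fixed pair. Order the other $m$ midpoints so that (9) holds. Then $z$ is admissible, and $z_0\ne z_1$.

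Define $\hat Y=(\hat d,\hat h)$ on $\mathcal D(z)$ by

$$\begin{gathered}\hat d_j:=\tfrac12(\mu_j^++\mu_j^-)-z_j,\qquad\hat h_j:=\tfrac12(\mu_j^+-\mu_j^-)\qquad(1\le j\le m),\\ \hat d_0:=\mu_0^+-z_0,\qquad\hat d_{m+1}:=\mu_{m+1}^--z_{m+1}.\end{gathered} \tag{19}$$

By (15), Lemma 3.4(a) applies. Every prescribed eigenvalue lies within $\varepsilon/2$ of its center, so some $T\in\mathcal D(z)$ has spectrum $\lambda$. Different orderings give different matrices by Lemma 3.4(b), and Lemma 3.1 counts the orderings. ∎

PROBLEM C. A single group of three eigenvalues is enough to produce a trap for each admissible ordering. We arrange that its two largest members belong to $T^+$. The coupling in (16) then keeps them too far apart.

THEOREM 4.4. *Let $n\ge n_0$, $\delta>0$, and $\tau:=\eta\delta/(5\log^3n)$. Choose $\lfloor n/2\rfloor$ centers mutually at least $\delta$ apart. Form a list of $n$ numbers as follows:*

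- *at one center $\zeta$, take $\zeta+2\tau,\ \zeta+\tau,\ \zeta$;*
- *at each of $m-1$ other centers $\zeta$, take $\zeta\pm\tau$;*
- *if $n$ is even, take the remaining center itself.*

*If $\lambda$ differs from this list by at most $\tau/100$ in each entry, then*

$$N^*(\lambda)\ge2^{-m/8}(m-1)!.$$

*Proof.* Rescale so that $\delta=1$. Then $\varepsilon=5\tau$, and the errors in (15) and (16) are at most $\tau/100$. Let $z_0=z_1$ be the center of the triple, and let $z_{m+1}$ be the single center if $n$ is even. Order the centers of the pairs as $z_2,\dots,z_m$ so that (9) holds. By Lemmas 3.1 and 3.4(b), it suffices to find a trap $W$ with $P(W)\subset\mathcal D(z)$.

We first construct a point at which $G$ is small. Define $\hat Y$ by (19), except that the three coordinates $d_0,d_1,h_1$ are kept as in $Y$. By Lemma 3.4(a), there is $T_0\in\mathcal D(z)$ that has all the prescribed eigenvalues outside the triple and satisfies

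$$(d_0,d_1,h_1)=\big(\tfrac53,\tfrac23,\tfrac12\big)\tau.$$

The matrix (16) then has eigenvalues $z_1+\frac{13}6\tau$ and $z_1+\frac23\tau$, while $d_1-h_1=\frac16\tau$. So the two largest of the three eigenvalues near $z_1$ belong to $T_0^+$. Moreover,

$$\|\lambda(T_0)-\lambda\|\le\Big(\frac1{\sqrt6}+\frac{2\sqrt3}{100}\Big)\tau<\frac\tau2. \tag{20}$$

Let $\Omega:=\{T\in\Phi:\|\lambda(T)-\lambda\|\le\tau/2\}$, and let $\mathcal C$ be the component of this compact set that contains $T_0$. We claim that $\mathcal C\subset\mathcal D(z)$. If $T\in\Omega\cap\mathcal D(z)$, every eigenvalue of $T$ lies within $3\tau$ of its center. Then (15) and (16) give $\|Y(T)\|_\infty\le4\tau<\varepsilon$. Thus $\Omega\cap\mathcal D(z)$ is both open and closed in $\Omega$, which proves the claim.

Next we show that $G>0$ on $\mathcal C$. The gaps of $\lambda$ are at least $0.98\tau>\tau/\sqrt2$, so every matrix in $\Omega$ has simple eigenvalues. Hence the two largest eigenvalues near $z_1$ belong to $T^+$ throughout $\mathcal C$.

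Suppose $T\in\mathcal C$ had spectrum $\lambda$. Let $a>b$ be the eigenvalues of (16), each diminished by $z_1+d_1-h_1$. Then

$$|a-2\tau|\le0.04\tau,\qquad|b-\tau|\le0.04\tau. \tag{21}$$

Evaluating the characteristic polynomial of (16) at its second diagonal entry gives

$$(2h_1-a)(2h_1-b)=-2h_1^2.$$

This quadratic equation for $h_1$ has a real root only if $(a+b)^2\ge6ab$. But (21) gives $(a+b)^2<10\tau^2$ and $6ab>11\tau^2$, a contradiction.

Let $G_0$ be the minimum of $G$ on $\mathcal C$. By (20), $0<G_0<\tau^2/8$. A small ball in $\Phi$ about any minimizing point lies in $\Omega$, and hence in $\mathcal C$. So every such point is a local minimizer of $G$ on $\Phi$. Choose one, and let $X\in M(\lambda)$ be nearest to it. By Theorem 4.1(b), $P(X)\in\mathcal C$ and $F(X)=G_0$.

Let $W$ be the component of $\{F=G_0\}$ through $X$. For $X'\in W$ we have $G(P(X'))\le G_0$. The connected set $P(W)$ therefore lies in $\Omega$, hence in $\mathcal C$, and so $G(P(X'))=G_0=F(X')$. Thus $X'$ is a nearest point to a local minimizer of $G$. By Theorem 4.1(b), it is a local minimizer of $F$. So $W$ is the required trap. ∎

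## 5. Extensions.

The tolerances in Theorems 4.3 and 4.4 are within a power of $\log n$ of the spacing of the centers. This allows us to pass to random spectra. The functions $N$ and $N^*$ are measurable, being constant on the pieces of a finite semialgebraic partition of $R^n$ [1].

THEOREM 5.1. *Let $\lambda_1,\dots,\lambda_n$ be independent samples from a fixed probability density that is bounded away from zero on some interval. There is a constant $C$, depending only on the density, such that for $n\ge n_0$,*

$$\min\{\mathbb E\,N(\lambda),\ \mathbb E\,N^*(\lambda)\}\ge\exp\big(\tfrac12n\log n-3n\log\log n-Cn\big). \tag{22}$$

*Moreover, $\mathbb E\,N(\lambda)\le n!$ and $\mathbb E\,N^*(\lambda)\le(2n^2)^{2n}$. In particular, both expectations are $\exp(\Theta(n\log n))$.*

*Proof.* The counts are unchanged by a translation or a positive scaling of the spectrum. So we may assume that the density is at least $p_0>0$ on $[0,1]$. Take $\delta=1/n$, use the centers $1/n,2/n,\dots$, and define $\tau$ as in Theorem 4.4.

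The hypothesis of that theorem holds if each of $n$ specified disjoint intervals of length $\tau/50$ receives one sample. This has probability at least

$$n!\Big(\frac{p_0\tau}{50}\Big)^n\ge\Big(\frac{p_0\eta}{250\,e\log^3n}\Big)^n. \tag{23}$$

For Theorem 4.3, use intervals of the same length about the points $\zeta\pm\tau$ at $\lfloor n/2\rfloor$ centers, and about one further center if $n$ is odd. With one sample in each, the hypotheses hold with separation $\delta/2$. Indeed, each pair has width at most $2.02\tau<\eta\delta/(2\log^3n)$. The bound (23) applies to this event as well.

Since $\log(2^{-m/8}(m-1)!)=\frac12n\log n+O(n)$, multiplying the counts by (23) proves (22).

The upper bound for $N^*$ is Theorem 4.2. The Toeplitz solutions are the real roots of the $n$ equations

$$\operatorname{trace}T^k=\sum_j\lambda_j^k,\qquad1\le k\le n.$$

The power sums are local coordinates wherever the $\lambda_j$ are distinct. So Sard's theorem shows that, for almost every $\lambda$, all real roots are nonsingular. By Bézout's theorem there are then at most $n!$ of them. ∎

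*Remark.* Close pairs are not necessary for a factorial number of solutions. Let $T$ be the leading $n\times n$ block of a symmetric circulant $K$ of order $n+1$. All principal minors of order $n$ of $xI-K$ are equal, so

$$\det(xI-T)=\frac1{n+1}\frac{d}{dx}\det(xI-K).$$

Permuting the double eigenvalues of $K$ therefore preserves the spectrum of $T$. For $n\ge2$, the block $T$ determines $K$. Taking $K$ to be the adjacency matrix of a cycle shows that at least $\lfloor n/2\rfloor!$ symmetric Toeplitz matrices have the eigenvalues $2\cos(k\pi/(n+1))$, $1\le k\le n$.

*Remark.* Theorem 5.1 determines the order of $\log\mathbb E\,N$ and $\log\mathbb E\,N^*$, but not the constants in front of $n\log n$. We have not shown that either count is superexponential with probability tending to one, nor have we estimated the sizes of the basins of the traps.
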